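\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{A Short Proof of the Passivity Conditions for Velocity-Sourced Impedance Control of\\ Series Elastic Actuators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Series Elastic Actuation (SEA) is often implemented with a PI velocity loop nested inside a PI torque loop. For the linear model with positive parameters and gains, Tosun and Patoglu determined exactly when this cascade renders a null impedance or a pure spring passively, with an asymptotically stable closed loop. We give one short proof of both results. After the virtual spring is subtracted from the output impedance, the reciprocal of the remainder splits into four elementary passive terms. The passivity bounds are sign conditions on two of their weights, and stability is read from the same identity. No Routh--Hurwitz test is needed. The proof includes all equality cases and shows that the one corner excluded by the bounds is lossless and marginally stable.
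\end{abstract}

\section{Introduction}

A robot that is in contact with a person has to remain stable even though the dynamics of that person are unknown. A standard way to achieve this is to make the robot passive at its interaction port~\cite{Colgate}. Series elastic actuation (SEA) places a spring between the motor and this port and uses its deflection to regulate torque~\cite{Pratt}. Feedback can destroy the passivity of such a plant, so a designer needs to know which gains preserve it.

Tosun and Patoglu~\cite[Propositions~2 and~3]{TP} answered this question for the linear model of velocity-sourced impedance control with positive parameters and PI gains, when the rendered impedance is zero or a pure spring. Their proof treats stability and dissipation separately. It computes a Hurwitz determinant, expands the real part of each impedance, and reconciles the resulting inequalities case by case.

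In this paper, we prove both propositions, under the same hypotheses, by a single argument. Necessity follows from the sign of the impedance, less its virtual spring, at one real point, and from two limits along the imaginary axis. Sufficiency, including stability, follows from one identity between quadratic polynomials. The only external result used is the classical characterization of positive real functions, which is also the starting point of~\cite{TP}.

Section~II describes earlier work, and Section~III fixes the model. Section~IV contains the entire proof. Section~V compares it with the original one, and Section~VI concludes.

\section{Related Work}

Vallery \emph{et al.} gave sufficient conditions for passivity of the cascaded controller, and showed that the physical stiffness limits the virtual stiffness~\cite{Vallery07,Vallery08}. Tagliamonte and Accoto included motor damping and obtained less restrictive sufficient conditions, which already contain the damping and stiffness bounds stated below~\cite{Tagliamonte}. The exact conditions are due to Tosun and Patoglu~\cite{TP}; see also the journal version~\cite{TPjournal}.

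Later, Kenanoglu and Patoglu proved that no causal controller lets SEA passively render a stiffness above that of its physical spring~\cite{KP23}. Our Lemma~\ref{lem:stiff} is an elementary form of this limitation for the present controller. The same authors represented the controlled actuator by passive mechanical networks, derived feasibility conditions for these networks, and compared them with the passivity conditions~\cite{KP24}. That work is the closest in spirit to ours, and we claim no credit for the idea of reading the closed loop as a network.

Our tools come from network synthesis. Removing a pole on the imaginary axis and inverting the remainder is the classical Foster preamble~\cite{Brune}; a recent use at the origin is~\cite[Lemma~1]{Wang}. Here it leads to a ratio $M(s)/(sQ(s))$ with $M$ and $Q$ quadratic. Positive realness and realization of such ratios were studied by Smith~\cite{Smith} and by Chen \emph{et al.}~\cite{Chen}. We do not invoke their results.

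The contribution of this paper is the proof. One reduction turns both rendering problems into the same comparison of two quadratics, and one decomposition then gives positive realness and stability on the whole passivity region.

\section{System Description}

The actuator has inertia $J$, viscous friction $b$ and spring constant $K$. The velocity controller is $P_m+I_m/s$ and the torque controller is $P_t+I_t/s$. As in~\cite{TP}, these seven constants are positive. The virtual stiffness is $K_d\ge0$, where $K_d=0$ corresponds to null impedance. The closed loop obeys
\begin{align*}
\tau_{SEA}&=K(\theta_m-\theta_{end}),\\
(Js^2+bs)\theta_m&=(P_m+I_m/s)(\omega^d-s\theta_m)-\tau_{SEA},\\
\omega^d&=(P_t+I_t/s)(-K_d\theta_{end}-\tau_{SEA}),
\end{align*}
where $\theta_m$ and $\theta_{end}$ are the motor and end-effector positions and $\omega^d$ is the velocity reference. Put
\begin{gather*}
B=P_m+b,\qquad \Delta K=K-K_d,\\
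\alpha=P_mI_t+P_tI_m,\qquad r=I_mI_t,\\
A(s)=Js^2+Bs+I_m,\quad C(s)=P_mP_ts^2+\alpha s+r.
\end{gather*}
Eliminating $\theta_m$ and $\omega^d$ gives the characteristic polynomial and the output impedance
\begin{gather}
D_Z=s^2(A+K)+KC,\label{eq:D}\\
Z_{out}=-\frac{\tau_{SEA}}{s\theta_{end}}=\frac{K(s^2A+K_dC)}{sD_Z}.\label{eq:Z}
\end{gather}
These agree with Eqns.~(2), (3) and~(19) of~\cite{TP}. All coefficients of $A$ and $D_Z$ are positive.

\section{Passivity Analysis}

A real rational function $H$ is \emph{positive real} if it is analytic and satisfies $\re H(s)\ge0$ for $\re s>0$. By a classical theorem~\cite{Brune,AV}, a proper real rational $H$ is positive real if and only if
\begin{itemize}
\item[(i)] it has no pole with $\re s>0$;
\item[(ii)] $\re H(jw)\ge0$ at each real $w$ where $H(jw)$ is finite;
\item[(iii)] each of its poles on the imaginary axis is simple and has a positive residue.
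\end{itemize}

We call the controlled SEA \emph{passive} if $Z_{out}$ is positive real and $D_Z$ is Hurwitz, that is, $D_Z$ has no root with $\re s\ge0$. This is the convention of~\cite{TP}, where the second requirement is Eqn.~(10). We also determine what happens when that requirement is dropped.

\subsection{A Common Criterion for Both Impedance Models}

Subtracting the virtual spring from Eqn.~\eqref{eq:Z} cancels $C$ in the numerator:
\begin{equation}
W:=Z_{out}-\frac{K_d}{s}=\frac{s\,(\Delta K\,A-KK_d)}{D_Z}.\label{eq:W}
\end{equation}

\begin{lemma}\label{lem:stiff}
If $Z_{out}$ is positive real, then $K_d<K$.
\end{lemma}

\begin{proof}
Since $D_Z(0)>0$, the function $W$ has no pole at the origin. Subtracting $K_d/s$ changes neither the other poles and their residues nor the real part on the imaginary axis. Hence $W$ satisfies (i)--(iii), and so $W(1)\ge0$. If $K_d\ge K$, Eqn.~\eqref{eq:W} gives $W(1)<0$.
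\end{proof}

For $K_d<K$, change one coefficient in each of $A$ and $C$:
\begin{align*}
Q(s)&=Js^2+Bs+q, & q&=I_m-KK_d/\Delta K,\\
M(s)&=ps^2+\alpha s+r, & p&=P_mP_t+K/\Delta K.
\end{align*}
Then $W=\Delta K\,sQ/D_Z$. Also $A+K=Q+K^2/\Delta K$, so $D_Z=s^2Q+KM$. Therefore
\begin{equation}
Z_{out}=\frac{K_d}{s}+\frac{\Delta K}{Y},\qquad
Y:=\frac{D_Z}{sQ}=s+\frac{KM}{sQ}.\label{eq:Y}
\end{equation}
We compare the two quadratics through the numbers
\begin{equation}
u=\alpha q-Br,\qquad v=Bp-\alpha J.\label{eq:uv}
\end{equation}

\begin{prop}\label{prop:main}
Let the plant parameters and gains be positive, and let $K_d\ge0$. Then $Z_{out}$ is positive real if and only if
\[
K_d<K\ \wedge\ u\ge0\ \wedge\ v\ge0.
\]
In that case, $D_Z$ is Hurwitz if and only if $(u,v)\ne(0,0)$.
\end{prop}

\begin{proof}[Proof. Sufficiency and stability]
Assume the three inequalities. Then $\alpha q\ge Br>0$, so $q>0$. We have
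\[
Bq\,M=Br\,Q+u\,s(Js+B)+qv\,s^2,
\]
because the coefficients of $1$, $s$ and $s^2$ on the right are $Bqr$, $B(Br+u)=Bq\alpha$ and $J(Br+u)+qv=Bqp$. Substitution in Eqn.~\eqref{eq:Y} yields
\begin{equation}
\boxed{\,Y=s+\frac{Kr}{qs}+\frac{Ku/(Bq)}{s+\dfrac{q}{Js+B}}+\frac{Kv/B}{Js+B+\dfrac{q}{s}}\,}\label{eq:key}
\end{equation}

Let $\re s\ge0$ and $s\ne0$. Taking a reciprocal preserves the sign of the real part, and $\re(Js+B)>0$. Hence the last two denominators in Eqn.~\eqref{eq:key} have positive real parts. The last one equals $Q/s$, so $Q(s)\ne0$. Adding the four terms, we obtain
\begin{equation}
\re Y(s)\ge\re s,\quad\text{strictly if }(u,v)\ne(0,0).\label{eq:pos}
\end{equation}
Thus $\re Y>0$ in the open right half plane, and $Z_{out}$ is positive real by Eqn.~\eqref{eq:Y}.

If $(u,v)\ne(0,0)$, Eqn.~\eqref{eq:pos} also shows that $D_Z=sQY$ has no nonzero root with $\re s\ge0$. As $D_Z(0)>0$, it is Hurwitz. If $u=v=0$, Eqn.~\eqref{eq:key} gives $D_Z=(s^2+Kr/q)\,Q$, which has roots on the imaginary axis.
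\end{proof}

\begin{proof}[Proof. Necessity]
Let $Z_{out}$ be positive real. Lemma~\ref{lem:stiff} gives $K_d<K$. For $w>0$ we have $\im Q(jw)=Bw\ne0$, and Eqn.~\eqref{eq:Y} gives
\begin{align*}
\re Y(jw)&=K\,\frac{\alpha(q-Jw^2)-B(r-pw^2)}{|Q(jw)|^2}\\
&=K\,\frac{u+vw^2}{|Q(jw)|^2}.
\end{align*}
Wherever $Y(jw)\ne0$, this has the sign of $\re Z_{out}(jw)$, again by Eqn.~\eqref{eq:Y}; elsewhere it is zero. Hence $u+vw^2\ge0$ for all $w>0$. Letting $w\to0$ and $w\to\infty$ gives $u\ge0$ and $v\ge0$.
\end{proof}

It remains to express the signs of $u$ and $v$ in the notation of~\cite{TP}. Set
\begin{align*}
\beta&=\alpha I_m-Br=I_m(P_tI_m-bI_t),\\
J_{max}&=\frac{Bp}{\alpha}=\frac{(P_m+b)(\Delta K\,P_mP_t+K)}{\alpha\,\Delta K},
\end{align*}
the latter for $K_d<K$. Eqn.~\eqref{eq:uv} then reads
\begin{equation}
\Delta K\,u=\beta\,\Delta K-\alpha KK_d,\quad v=\alpha(J_{max}-J).\label{eq:dict}
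\end{equation}

\subsection{Null Impedance Rendering}

\begin{prop}[Tosun and Patoglu]\label{prop:null}
Let the plant parameters and gains be positive, let $K_d=0$, and put
\[
b_{max}=\frac{P_tI_m}{I_t},\qquad
J^{null}_{max}=\frac{(P_m+b)(1+P_mP_t)}{P_mI_t+P_tI_m}.
\]
The controlled SEA is passive if and only if
\[
[\,b\le b_{max}\wedge J<J^{null}_{max}\,]\ \vee\ [\,b<b_{max}\wedge J\le J^{null}_{max}\,].
\]
\end{prop}

\begin{proof}
By Eqn.~\eqref{eq:dict}, $u=\beta=r(b_{max}-b)$ and $v=\alpha(J^{null}_{max}-J)$. Apply Proposition~\ref{prop:main}.
\end{proof}

\subsection{Pure Spring Rendering}

The inequality $b<b_{max}$ is equivalent to $\beta>0$. When it holds, define
\[
K_d^{max}=\frac{K\beta}{\beta+\alpha K}\in(0,K).
\]

\begin{prop}[Tosun and Patoglu]\label{prop:spring}
Let the plant parameters and gains be positive, and let $K_d>0$. The controlled SEA is passive if and only if
\begin{gather*}
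[\,b<b_{max}\ \wedge\ K_d\le K_d^{max}\ \wedge\ J<J_{max}\,]\\
\vee\\
[\,b<b_{max}\ \wedge\ K_d<K_d^{max}\ \wedge\ J\le J_{max}\,].
\end{gather*}
\end{prop}

\begin{proof}
Either bracket implies $\beta>0$ and $K_d<K$. So does passivity: Proposition~\ref{prop:main} gives $\Delta K>0$ and $u\ge0$, whence $\beta\,\Delta K\ge\alpha KK_d>0$. We may therefore assume both. Now Eqn.~\eqref{eq:dict} gives
\[
\Delta K\,u=(\beta+\alpha K)(K_d^{max}-K_d).
\]
Thus $u$ has the sign of $K_d^{max}-K_d$, and $v$ has the sign of $J_{max}-J$. Apply Proposition~\ref{prop:main}.
\end{proof}

\noindent\textbf{Remarks.}
\begin{itemize}
\item[-] At the corner $u=v=0$, Eqn.~\eqref{eq:key} gives
\[
Z_{out}=\frac{K_d}{s}+\frac{\Delta K\,s}{s^2+Kr/q}.
\]
This impedance is positive real and lossless, and the loop is marginally stable. Only the Hurwitz requirement excludes it. If passivity is taken to mean positive realness alone, this corner is the only addition to Propositions~\ref{prop:null} and~\ref{prop:spring}.

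\item[-] The argument also covers a missing integrator, a case discussed in the remarks of~\cite{TP}. Suppose that exactly one of $I_m$ and $I_t$ is zero. Then $r=0$ and $u=\alpha q$, and the characteristic polynomial is $D_Z/s$, whose value at the origin is $K\alpha>0$. The function $W$ is still regular at the origin, so necessity is unchanged. Eqn.~\eqref{eq:key} holds with its second term deleted and its third numerator read as $K\alpha/B$. For $\re s\ge0$ and $s\ne0$, the real part of the third term is positive if $u>0$ and nonnegative if $u=0$. If $u=v=0$, then $D_Z=(s^2+K\alpha/B)\,Q$. Hence Proposition~\ref{prop:main} holds with $D_Z/s$ in place of $D_Z$.

\item[-] In particular, for $I_t=0<I_m$ we have $\beta>0$. Null impedance is then passive exactly when $J\le J^{null}_{max}$, and Proposition~\ref{prop:spring} holds without the bound on $b$. For $I_m=0<I_t$ we have $q=-KK_d/\Delta K$, so passivity holds exactly when $K_d=0$ and $J<J^{null}_{max}$. Finally, if $I_m=I_t=K_d=0$, then $Y=s+Kp/(Js+B)$ and the characteristic polynomial is $Js^2+Bs+Kp$, so the system is always passive.
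\end{itemize}

\section{Discussion}

The proof in~\cite{TP} has four parts that are avoided or shortened here.

First, it builds the Routh array of the quartic $D_Z$ and expands a Hurwitz determinant in the seven parameters. It must then show, by substituting extreme values of $J$ and $K_d$, that this determinant is positive under the frequency conditions. In the present proof, $D_Z=sQY$ has no unstable root simply because $Q/s$ and $Y$ have positive real parts.

Second, it computes the real parts of impedances of orders four and five. Here the only such computation is the imaginary part of a product of two quadratics, and it is needed only for necessity.

Third, it analyzes null impedance and the spring separately, and obtains the stability implication for the spring by analogy. Here the virtual stiffness enters $Y$ only through the coefficients $p$ and $q$, so one argument serves for both.

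Fourth, it distinguishes the signs of $\beta+\alpha K$. When this quantity is negative, Condition~(ii) can hold for some $K_d>K$, and those values have to be eliminated by a further appeal to the Hurwitz determinant. Lemma~\ref{lem:stiff} excludes every $K_d\ge K$ at the outset.

Eqn.~\eqref{eq:key} also has a mechanical reading in the spirit of~\cite{KP24}. The virtual spring $K_d$ acts in parallel with a series chain. The chain consists of a spring $\Delta K$, an inerter of inertance $\Delta K\,q/(Kr)$, and two damped cells whose admittances are proportional to $u$ and $v$. One cell becomes rigid at the damping or stiffness bound, and the other at the inertia bound. When both are rigid, nothing dissipates energy, which explains the excluded corner. The network is not claimed to be minimal. It is useful for the proof because it exists on the whole passivity region, so no separate comparison of feasibility with passivity is required.

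\section{Conclusion}

We have reproved the conditions of Tosun and Patoglu for passive rendering of a null impedance and a pure spring, for the linear SEA model with positive parameters and PI gains. Both reduce to $K_d<K$ and the nonnegativity of two numbers $u$ and $v$ that do not vanish together. The low and high frequency limits force these signs, and Eqn.~\eqref{eq:key} shows that they suffice for both positive realness and stability.

\end{document}
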